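# Exact truncation of the Ansatz expansion in post-variational quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-variational quantum neural networks replace a parameterized circuit by a linear combination of fixed circuits, each with at most $R$ parameters shifted from their initial values. In this paper, we ask at which order $R$ this truncation stops losing anything. For $n$-qubit Ansätze of Pauli rotations and Clifford gates initialized at zero, we show that order $4n^3+3n$ reproduces the variational model exactly, at all parameter values and for any depth. Existing arguments give only the number of parameters or a bound exponential in $n$. For sufficiently deep layered Ansätze, we determine the worst-case order to be $\Theta(n^2)$, by proving that every component of every Pauli commutator graph has diameter $\mathcal O(n^2)$. Finally, we show that non-Clifford fixed gates can make the order exponential, whereas random initialization keeps it at most $2n$.

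## I. Introduction

Variational quantum algorithms [1] require a non-convex optimization that can be obstructed by barren plateaus [2]. Huang and Rebentrost [3] proposed post-variational strategies, in which the circuits are fixed and only their classical combination is trained. Their *Ansatz expansion* starts from an Ansatz with $k$ parameters, all set to zero, and collects the circuits obtained by shifting at most $R$ of them by $\pm\pi/2$. It is offered as a heuristic that gives up expressibility for a convex training problem.

In this work, we ask for the smallest order at which no expressibility is given up. Mari et al. [4] showed that $R=k$ suffices. A dimension count, of the kind used by Agrawal et al. [5] for branching programs, shows that $R=4^n-1$ suffices. We know of no better general bound at zero initialization. Related expansions about Clifford circuits are used in classical simulation [6–8], where small angles make the discarded terms small. In our question the angles are unrestricted, and the discarded terms must be linear combinations of the retained ones.

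The question leads to word lengths of symplectic transvections over $\mathbb F_2$. The groups these generate, and the corresponding Pauli Lie algebras, have been classified [9–12]. Their orbits are the components of the commutator graph [13], whose distances West et al. [14] use to measure operator complexity. Linear bounds on commutator depth are known for particular generating sets [15]. The closest general result is due to Eberhard [16], building on Ref. [17]: an irreducible classical group generated by transvections has polynomial Cayley diameter, with an unspecified exponent. That theorem allows the generators to be reused in any order. An Ansatz offers each gate once, in a prescribed order, and its group need not be irreducible.

We make two main contributions. First, every word in transvections has a *subword* of length $\mathcal O(n^3)$ with the same action on a given vector. This yields a polynomial truncation order that is independent of depth. Second, every component of a commutator graph has diameter $\mathcal O(n^2)$. This is optimal and settles the question for deep layered Ansätze. Table I compares these bounds with those for other fixed gates and initializations.

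**Table I.** Worst-case order at which the Ansatz expansion on $n$ qubits becomes exact.

| Fixed gates | Architecture | Initialization | Lower bound | Upper bound |
|---|---|---|---|---|
| Clifford | Arbitrary | Zero | $n(n+1)$ | $4n^3+3n$ |
| Clifford | Layered, deep | Zero | $n(n+1)$ | $\mathcal O(n^2)$ |
| Arbitrary | Arbitrary | Zero | $2^{n-2}$ | $4^n-1$ |
| Arbitrary | Arbitrary | Random | $n$ | $2n$ |

## II. Preliminaries

### A. Notations

We write $[k]=\{1,\dots,k\}$, and $\mathbf 1_D$ for the indicator vector of $D\subseteq[k]$. The number of nonzero entries of a vector $s$ is $|s|$. Spans of observables and of channels are real. The degree of a function $\mathbb F_2^{2n}\to\mathbb F_2$ is the degree of its multilinear polynomial.

### B. Pauli strings and transvections

Hermitian Pauli strings $P_v$ are indexed by $v\in\mathbb F_2^{2n}$, with $P_uP_v\propto P_{u+v}$. The symplectic form $\langle u,v\rangle$ equals 1 exactly when $P_u$ and $P_v$ anticommute. For $H=\pm P_p$,

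$$
e^{i\theta H/2}P_ve^{-i\theta H/2}=
\begin{cases}P_v,&\langle v,p\rangle=0,\\ \cos\theta\,P_v+\sin\theta\,iHP_v,&\langle v,p\rangle=1.\end{cases}\tag{1}
$$

Up to sign, a rotation by $\pm\pi/2$ therefore acts as the *transvection* $T_pv=v+\langle v,p\rangle p$. This is an involution that preserves the form, and $gT_pg^{-1}=T_{gp}$ for every symplectic $g$.

The *commutator graph* of $\mathcal P\subseteq\mathbb F_2^{2n}$ has vertex set $\mathbb F_2^{2n}$. It joins $v$ to $v+p$ whenever $p\in\mathcal P$ and $\langle v,p\rangle=1$.

## III. Exactness of the Ansatz expansion

### A. Problem setting

We consider an Ansatz

$$U(\theta)=C_0e^{-i\theta_1G_1/2}C_1\cdots e^{-i\theta_kG_k/2}C_k,$$

with Pauli strings $G_j$, fixed unitaries $C_j$ and independent parameters. Let $\mathcal U_\theta(A)=U^\dagger(\theta)AU(\theta)$, and let $\mathfrak O(\theta)=\mathcal U_\theta(O)$ for an observable $O$. The expansion of order $R$ about an initialization $\theta^{(0)}$ uses the shifts

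$$B_R=\{s\in\{0,\pm\tfrac\pi2\}^k:|s|\le R\}.$$

**Definition 1.** Let $\mathcal V=\operatorname{span}\{\mathfrak O(\theta):\theta\in\mathbb R^k\}$ and $\mathcal V_R=\operatorname{span}\{\mathfrak O(\theta^{(0)}+s):s\in B_R\}$. The *exactness order* $R^*$ is the least $R$ with $\mathcal V_R=\mathcal V$.

At order $R^*$, linear regression on the exact circuit outputs has training loss no larger than the global variational minimum, on every dataset. Below $R^*$ this fails: label a tomographically complete set of inputs by some $\mathfrak O(\theta)\notin\mathcal V_R$.

### B. Reduction to subwords

Moving the fixed gates to the right gives

$$U(\theta)=e^{-i\theta_1H_1/2}\cdots e^{-i\theta_kH_k/2}\,U(0),\tag{2}$$

where $H_j$ is a conjugate of $G_j$. The factor $U(0)$ does not affect linear relations, so we drop it. If the fixed gates are Clifford, then $H_j=\pm P_{p_j}$. For $D=\{j_1<\dots<j_m\}\subseteq[k]$, define the subword $T_D=T_{p_{j_m}}\cdots T_{p_{j_1}}$, and set

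$$\ell(v)=\max_{D}\,\min\{|D'|:T_{D'}v=T_Dv\},\qquad \ell=\max_v\ell(v).$$

**Lemma 1** (Reduction to subwords). *Let the fixed gates be Clifford and $\theta^{(0)}=0$.*

*(a) Every $\mathcal U_\theta$ lies in the span of $\{\mathcal U_s:s\in B_{\ell+2n}\}$.*

*(b) If $O=P_v$, then $R^*=\ell(v)$, and every $\mathfrak O(\theta)$ equals $\sum_{s\in B_{R^*}}\alpha_s\mathfrak O(s)$ for some $\alpha$ with $\|\alpha\|_2=1$.*

The proof uses the Pauli path expansion [18] and is given in Appendix A.

## IV. Order analysis with Clifford fixed gates

### A. Arbitrary architectures

Removing the part of a word between two visits to the same vector gives only $\ell<4^n$. Deleting scattered letters does exponentially better.

**Theorem 2** (Short subwords). *For any $N$ and any $v,p_1,\dots,p_N\in\mathbb F_2^{2n}$, there is $D\subseteq[N]$ with $|D|\le4n^3+n$ and $T_Dv=T_{[N]}v$.*

The proof, in Appendix B, rests on one observation. The action of $T_p$ on the top-degree part of a polynomial is an affine function of the matrix $pp^\intercal$. Among any $2n^2+n+1$ transvections, some nonempty sum therefore lowers degrees, and a degree can be lowered at most $2n$ times. This use of nilpotency to find a subsequence is in the spirit of Olson's zero-sum theorem [19].

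**Theorem 3** (Depth-independent exactness guarantee). *Let the fixed gates be Clifford, let $\theta^{(0)}=0$, and put $R=4n^3+3n$. Every $\mathcal U_\theta$ is a linear combination of the $\mathcal U_{\theta^{(0)}+s}$ with $s\in B_R$. In particular, for every $k$ and every observable,*

$$R^*\le4n^3+3n.$$

*The same holds for every initialization $\theta^{(0)}\in\mathbb Q^k$, measured in radians.*

The proof is also in Appendix B. Since the statement concerns channels, it applies simultaneously to all observables of the hybrid strategy of Ref. [3]. For a Pauli observable at zero initialization, Lemma 1(b) shows that the constraint $\|\alpha\|_2\le1$, imposed in Ref. [3] to control measurement errors, excludes no variational model.

### B. Layered architectures

When a layer is repeated often enough, its generators become available in any order. The relevant quantity is then a graph distance.

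**Theorem 4** (Diameter of commutator graphs). *There is an absolute integer constant $\kappa$ such that, for every $\mathcal P\subseteq\mathbb F_2^{2n}$, every component of the commutator graph of $\mathcal P$ has diameter at most $\kappa n^2$.*

In particular, every Pauli string in a Lie algebra generated by Pauli strings is proportional to a nested commutator of $\mathcal O(n^2)$ generators.

A *layered Ansatz* consists of $L$ copies of one layer of Clifford gates and Pauli rotations, with new parameters in each copy. Its *period* $c$ is the order of the symplectic map that one layer induces at zero parameters. Blocks that evaluate to the identity, as in the experiments of Ref. [3], have $c=1$.

**Theorem 5** (Optimal order for layered Ansätze). *At zero initialization, a layered Ansatz with $L\ge c\kappa n^2$ has $R^*\le\kappa n^2+2n$ for every observable. Conversely, there are a layer with $c=1$ and a Pauli observable such that $R^*\ge n(n+1)$ for all $L\ge n(n+1)$.*

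Both theorems are proved in Appendix C. The lower bound comes from free fermions, whose commutator graphs are well understood [13, 14]. Thus free fermions are already the worst case, up to a constant, among deep layered Ansätze, including universal ones.

## V. Other fixed gates and initializations

The Clifford assumption cannot be removed, but the bound degrades only linearly in the number of exceptions.

**Proposition 6** (Non-Clifford fixed gates). *Let $\theta^{(0)}=0$. If at most $t$ of the $C_j$ are non-Clifford, then*

$$R^*\le\min\{(t+1)(4n^3+3n),\,4^n-1\}.$$

*For $n\ge2$ and every $1\le k\le2^{n-2}$, some Ansatz with $k$ parameters, and hence $t\le k+1$, has $R^*=k$ for a Pauli observable.*

Random initialization behaves differently. The upper bounds below transfer a known phenomenon, rank concentration after a generic shift [20–22], to the present setting.

**Proposition 7** (Random initialization). *For every Ansatz and observable, and almost every $\theta^{(0)}$, we have $R^*\le\log_2\dim\mathcal V\le2n$, assuming $O\neq0$. On a fixed dataset of $d$ points, order $\lfloor\log_2d\rfloor$ almost surely reproduces every vector of variational predictions. Some Ansatz and observable have $R^*=n$ at every initialization.*

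Both proofs are given in Appendix D.

## VI. Discussion

We have shown that, with Clifford fixed gates, the Ansatz expansion becomes exact at an order controlled by the width of the circuit alone. A variational circuit with arbitrarily many non-Clifford rotations is a linear combination of copies of itself in which all but $\mathcal O(n^3)$ rotations are switched off.

This does not make the exact expansion efficient. The space $\mathcal V$ may have exponential dimension, and any exact ensemble then needs exponentially many circuits. Our results bound the number of shifted gates in each circuit, and show that circuits with more shifts add no features.

One gap remains. The order $\Theta(n^2)$ is tight for deep layered Ansätze, but for arbitrary gate sequences we have only placed the worst case between $n(n+1)$ and $4n^3+3n$. We expect the quadratic bound to hold in general and have not proved it.

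## Appendix A: Derivation of the reduction

In each parameter, $\mathcal U_\theta$ is a combination of $1$, $\cos\theta_j$ and $\sin\theta_j$. It is therefore determined by its values at the three shifts $0,\pm\pi/2$ [4]. This gives the following interpolation property.

**(I)** The span of $\{\mathcal U_{\theta^{(0)}+s}:s\in B_R\}$ contains $\mathcal U_\theta$ whenever $|\theta-\theta^{(0)}|\le R$. Hence it also contains every derivative at $\theta^{(0)}$ that involves at most $R$ distinct parameters.

*Proof of Lemma 1.* (b) By Eq. (1), a shift $s$ with support $D$ gives $\mathfrak O(s)=\pm P_{T_Dv}$, and every $\mathfrak O(\theta)$ is a combination of these strings. Distinct strings are orthogonal, so $R^*=\ell(v)$. Choose one shift in $B_{R^*}$ for each string. Conjugation preserves the Hilbert–Schmidt norm, so $\|\alpha\|_2=1$.

(a) Call $(\langle v,p_j\rangle)_{j\in[k]}$ the *syndrome* of $v$. Let $\Pi_\sigma$ project onto the span of the Pauli strings with syndrome $\sigma$.

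Expand $\mathcal U_\theta$ by Eq. (1) into monomials with one factor $1$, $\cos\theta_j$ or $\sin\theta_j$ for each $j$. Let $\mathcal K\ne0$ be the superoperator coefficient of one monomial, and let $D$ be the set of its sine factors. The monomial prescribes each value $\langle v+\sum_{i\in D,\,i<j}p_i,\,p_j\rangle$, and therefore prescribes the syndrome $\sigma$ of the input string. Thus

$$\mathcal K(A)=M_D\,\Pi_\sigma(A),$$

where $M_D$ is the ordered product of the $iH_j$ with $j\in D$.

Fix $v$ with syndrome $\sigma$, so that $T_Dv=v+\sum_{j\in D}p_j$. Take a smallest $D'$ with $T_{D'}v=T_Dv$. Then $|D'|\le\ell$, and each letter of $D'$ moves the current vector. The latter property depends only on $\sigma$. For $s=\frac\pi2\mathbf 1_{D'}$ we therefore have $\mathcal U_s\Pi_\sigma(A)=M_{D'}\Pi_\sigma(A)$. Since $\sum_{D'}p_j=\sum_Dp_j$, the operators $M_{D'}$ and $M_D$ agree up to a phase. Both superoperators preserve Hermiticity, so $\mathcal K=\pm\,\mathcal U_s\Pi_\sigma$.

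Writing $\operatorname{Ad}_P(A)=PAP$, we have

$$\Pi_\sigma=\prod_{j=1}^k\tfrac12\big(\mathrm{id}+(-1)^{\sigma_j}\operatorname{Ad}_{H_j}\big).$$

This is a combination of maps $\operatorname{Ad}_{P_u}$ with $u\in\operatorname{span}\{p_j\}$. Adding $\pi$ to $s_j$ multiplies $U(s)$ on the left, up to a phase, by a string $P_{\tilde p_j}$ with $\tilde p_j\in p_j+\operatorname{span}\{p_i:i<j\}$. Adding $\pi$ at several positions multiplies it by the product of these strings.

The $\tilde p_j$ span the same space as the $p_j$. Hence $u=\sum_{j\in E}\tilde p_j$ for some $E$ with $|E|\le2n$, and $\mathcal U_s\operatorname{Ad}_{P_u}=\mathcal U_{s+\pi\mathbf 1_E}$. This point has at most $\ell+2n$ nonzero entries, so (I) completes the proof. ∎

## Appendix B: Derivation of the cubic bound

**Lemma 8** (Degree reduction). *Let $(q_j)_{j\in J}$ be an even number of vectors with $\sum_{j\in J}q_jq_j^\intercal=0$ over $\mathbb F_2$. If $f:\mathbb F_2^{2n}\to\mathbb F_2$ has degree at most $\delta\ge1$, then $\sum_{j\in J}f\circ T_{q_j}$ has degree at most $\delta-1$.*

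*Proof.* Checking both values of $\langle x,q\rangle$ gives

$$f(T_qx)=f(x)+\langle x,q\rangle\big(f(x+q)+f(x)\big).$$

Expanding monomials gives $f(x+q)+f(x)=q^\intercal\nabla f(x)+e_q(x)$. Here $\nabla f$ is the formal gradient and $\deg e_q\le\delta-2$, with $e_q=0$ if $\delta=1$. Up to terms of degree at most $\delta-1$, the sum is therefore

$$|J|\,f(x)+\Big(\sum_{j\in J}\langle x,q_j\rangle q_j\Big)^{\!\intercal}\nabla f(x).$$

The first term vanishes because $|J|$ is even, and the second because $\sum_jq_jq_j^\intercal=0$. ∎

*Proof of Theorem 2.* After passing to a shortest subword, we may assume that no proper subword sends $v$ to $T_{[N]}v$. Put $M=2n^2+n+1$, and suppose for a contradiction that $N\ge(2n-1)M=4n^3+n-1$.

Let $g_j=T_{[j]}$, with $g_0$ the identity. Define $q_j=g_{j-1}^{-1}p_j$ and

$$t_j=T_{q_j}=g_j^{-1}g_{j-1}.$$

For $E=\{j_1<\dots<j_m\}$, write $t_E=t_{j_m}\cdots t_{j_1}$. Deleting the letters of $E$ from the word leaves

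$$(g_Ng_{j_m}^{-1})(g_{j_m-1}g_{j_{m-1}}^{-1})\cdots g_{j_1-1}=g_Nt_E.$$

Our assumption thus says that

$$t_Ev\ne v\quad\text{for every nonempty }E\subseteq[N].\tag{B1}$$

In particular, $v\ne0$ and $\langle v,q_j\rangle=1$ for all $j$.

Let $S_b=\{t_Ev:E\subseteq[bM]\}$. For $b=0,\dots,2n-1$ we construct functions $f_b$ with

$$\deg f_b\le2n-1-b,\qquad f_b(v)=1,\qquad\operatorname{supp}f_b\subseteq S_b\cup\{0\},$$

and with $f_b(0)=0$ for $b\ge1$. Take $f_0$ to be the indicator of the line $\{0,v\}$, which is a product of $2n-1$ affine functions.

Suppose that $f_b$ is given and $b<2n-1$. Symmetric $2n\times2n$ matrices form a space of dimension $M-1$. Hence some nonempty $J\subseteq\{bM+1,\dots,(b+1)M\}$ has $\sum_{j\in J}q_jq_j^\intercal=0$. This implies $\sum_{j\in J}\langle v,q_j\rangle^2=0$, so $|J|$ is even. With $m=\max J$, set

$$f_{b+1}(x)=\sum_{j\in J}f_b(t_jt_mx)=f_b(x)+\sum_{j\in J,\ j<m}f_b(t_jt_mx).$$

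The degree bound follows from Lemma 8, since composition with the linear map $t_m$ does not raise degrees.

Each term with $j<m$ is supported on $t_mt_jS_b\cup\{0\}$. Because $bM<j<m$, the points of $t_mt_jS_b$ have the form $t_Ev$ with $\emptyset\ne E\subseteq[(b+1)M]$. They lie in $S_{b+1}$, and by (B1) none equals $v$. This gives the support condition and $f_{b+1}(v)=f_b(v)=1$. Finally, $f_{b+1}(0)=|J|f_b(0)=0$.

The function $f_{2n-1}$ is thus constant, yet it equals 1 at $v$ and 0 at the origin. This is a contradiction. ∎

*Proof of Theorem 3.* Applying Theorem 2 to each subword gives $\ell\le4n^3+n$. Lemma 1(a) then proves the claim at zero.

For other initializations, let $\Delta$ be the dimension of the span of all $\mathcal U_\theta$. Form the matrix whose columns are the $\mathcal U_{\theta+s}$, $s\in B_R$, written in the Pauli basis. Its entries are integer polynomials in the $\cos\theta_j$ and $\sin\theta_j$. By the first part, some $\Delta\times\Delta$ minor is nonzero at $\theta=0$.

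Write $\theta^{(0)}=a/b$ with $a\in\mathbb Z^k$ and $b$ a positive integer. On the line $\theta=\tau a$, this minor is a nonzero Laurent polynomial in $e^{i\tau}$ over $\mathbb Q(i)$. By the Hermite–Lindemann theorem, $e^{i/b}$ is transcendental. The minor is therefore nonzero at $\theta^{(0)}$, and the columns there span the whole space. ∎

## Appendix C: Derivation of the quadratic bound

Call the elements of $\mathcal P$ *generators*. The *anticommutation graph* of a family of vectors joins $p$ and $p'$ when $\langle p,p'\rangle=1$. In Lemmas 9–11, we assume that this graph on $\mathcal P$ is connected and has at least two vertices.

Let $r$ be the $\mathbb F_2$-rank of the Gram matrix of $\mathcal P$, which is even and satisfies $2\le r\le2n$. Let $\Gamma$ be the group generated by the $T_p$, $p\in\mathcal P$. Call a vector $q$ *cheap* if $T_q$ is a word of length $\mathcal O(r)$ in these transvections. If $q$ and $q'$ are cheap, so is $T_{q'}q$. We iterate this rule only a bounded number of times, so all implied constants are absolute.

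A *frame* is a tree on $[h]$ whose edges are labelled by generators, such that the labels of two distinct edges anticommute exactly when the edges meet. Labels may repeat. Let $a_{ij}$ be the sum of the labels on the path from $i$ to $j$, with $a_{ii}=0$. By bilinearity, for $i\ne j$ and $i'\ne j'$,

$$\langle a_{ij},a_{i'j'}\rangle=|\{i,j\}\cap\{i',j'\}|\bmod2.\tag{C1}$$

Thus $T_{a_{ij}}$ acts on the vectors $a_{i'j'}$ by transposing the indices $i$ and $j$. The Gram matrix of $a_{12},\dots,a_{1h}$ has rank at least $h-2$, so $h\le r+2$. Each $a_{ij}$ with $i\ne j$ is obtained from the first label on its path by applying the transvections of the remaining labels. It is therefore cheap.

The following dichotomy underlies the known classifications [9–12]. We prove it here because we need word lengths.

**Lemma 9** (Dichotomy with word lengths). *At least one of the following holds.*

*(i) Six cheap vectors in the span of $\mathcal P$ have the Dynkin diagram $E_6$ as their anticommutation graph.*

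*(ii) There is a frame with $h\ge3$ such that every generator has the form $a_{ij}+z$, with $i\ne j$ and $z$ orthogonal to all of $\mathcal P$.*

*Proof.* If $r=2$, two anticommuting generators form a frame with $h=3$. They span $\operatorname{span}\mathcal P$ modulo its radical, and no generator lies in the radical. So (ii) holds.

Let $r\ge4$. Suppose some vertex is adjacent to neither end of some edge. By connectivity we may choose it at distance two from that edge. This gives an induced path on four vertices or an induced triangle with a pendant edge. If there is no such vertex, the graph is complete multipartite. It then has at least four parts, since $r\ge4$, and contains $K_4$. Each of these three graphs is the line graph of a tree on five vertices. Hence a frame of maximum size has $h\ge5$, and we fix one.

Any vector $p$ splits $[h]$ into two classes, possibly with one empty, such that $\langle p,a_{ij}\rangle=1$ exactly when $i$ and $j$ are separated. Call the size of the smaller class its *type*. No generator has type 1, since it would label a new leaf edge at the separated vertex.

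If a generator $p$ has type at least 3, renumber so that it separates $1,2,3$ from $4,5,6$. Then $a_{12},a_{23},a_{34},a_{45},a_{56},p$ satisfy (i).

If a cheap $p$ of type 2 anticommutes with a cheap $u$ of type 0, renumber so that the smaller class of $p$ is $\{1,2\}$. Then $a_{12},a_{23},a_{34},a_{45},p,u$ satisfy (i).

Assume that neither situation occurs. The labels of the frame have type 2, so by connectivity every generator has type 2. Hence each generator is $p=a_{ij}+z_p$, with $z_p$ orthogonal to the frame. Suppose that $\langle z_p,z_{p'}\rangle=1$ for some generator $p'$. At most two transpositions carry $p'$ to $p''=a_{ij}+z_{p'}$, which is therefore cheap. Then $T_{p''}p=z_p+z_{p'}$ is cheap, has type 0 and anticommutes with $p$. This was excluded. So the $z_p$ are mutually orthogonal, and (ii) holds. ∎

**Lemma 10.** *In case (i), any two points of a $\Gamma$-orbit are at distance $\mathcal O(nr)$ in the commutator graph.*

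*Proof.* Let $W$ be the span of the six vectors. Their Gram matrix is invertible, so $\mathbb F_2^{2n}=W\oplus W^\perp$. Write $x=x_W+\bar x$ accordingly.

Let $\mathcal Q$ be the quadratic form on $W$ that equals 1 on the six vectors and has polar form $\langle\cdot,\cdot\rangle$. We use the classical fact that the Weyl group of $E_6$, acting on its root lattice modulo 2, is the full orthogonal group of $\mathcal Q$ [23]. By Witt's theorem, we can therefore replace a nonzero $x_W$ by any other nonzero vector with the same value of $\mathcal Q$, keeping $\bar x$ fixed. This *adjustment* takes $\mathcal O(r)$ steps, because that group has bounded order.

We next replace the generators by cheap vectors outside $W^\perp$, conjugating along shortest paths as in Refs. [16, 17]. Some generators lie outside $W^\perp$, since $W\subseteq\operatorname{span}\mathcal P$. Grow a breadth-first forest in the anticommutation graph from all of them. If $u_0,\dots,u_m=p$ is the forest path to a generator $p$, put

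$$q_p=T_{u_m}\cdots T_{u_1}u_0=u_0+\dots+u_m.$$

The path is induced, so $m\le r$ and $q_p$ is cheap. Its $W$-component equals that of $u_0$ and is nonzero. For $m\ge1$ we have $p=T_{q_{u_{m-1}}}q_p$, so the $T_{q_p}$ generate $\Gamma$. Below, $q$ ranges over the vectors $q_p$.

Let $x\ne x'$ lie in one orbit. After applying at most one $T_q$ to each, we may assume that $x_W$ and $x'_W$ are nonzero. Define $\pi(x)=(\bar x,\mathcal Q(x_W))$. Whenever $\langle x,q\rangle=1$, we have $\pi(x+q)=\tau_q\pi(x)$, where

$$\tau_q(\bar x,\epsilon)=\big(\bar x+\bar q,\ \epsilon+\mathcal Q(q_W)+1+\langle\bar x,\bar q\rangle\big).$$

The maps $(\bar x,\epsilon)\mapsto(\bar x+b,\epsilon+\langle\bar x,b\rangle+\eta)$, with $b\in W^\perp$ and $\eta\in\mathbb F_2$, form an elementary abelian 2-group of rank $2n-5$. Some product of the $\tau_q$ sends $\pi(x)$ to $\pi(x')$. Hence a product of at most $2n$ of them does.

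It remains to realize each $\tau_q$ while keeping the $W$-component nonzero. Since $\mathcal Q$ is nondegenerate, $\sum_{w\in W}(-1)^{\mathcal Q(w)+\langle w,u\rangle}=\pm8$ for all $u\in W$. As $q_W\ne0$, each pair of values of $\mathcal Q(w)$ and $\langle w,q_W\rangle$ is taken by at least $(64-16)/4=12$ vectors $w$.

We can thus adjust $x_W$ to a vector outside $\{0,q_W\}$ for which $\langle x,q\rangle=1$, and then apply $T_q$. After at most $2n$ such rounds, one more adjustment reaches $x'$. Each round takes $\mathcal O(r)$ steps. ∎

**Lemma 11.** *In case (ii), any two points of a $\Gamma$-orbit are at distance $\mathcal O(nr)$ in the commutator graph.*

*Proof.* Let $Z$ consist of 0 and the vectors $z$ occurring in (ii). Conjugating by at most two transpositions shows that $a_{ij}+z$ is cheap for all $i\ne j$ and $z\in Z$.

Fix the starting point $x$, and choose $y^0\in\mathbb F_2^h$ with $y^0_i+y^0_j=\langle x,a_{ij}\rangle$. A pair $(y,\zeta)$, with $|y|\equiv|y^0|\pmod 2$ and $\zeta\in\operatorname{span}Z$, represents the point

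$$x+\sum_i(y_i+y^0_i)a_{1i}+\zeta.$$

By (C1), this point has inner product $y_i+y_j+\langle x,z\rangle$ with $a_{ij}+z$. When that value is 1, the transvection flips $y_i$ and $y_j$ and adds $z$ to $\zeta$. Call this a *move* with label $z$. It takes $\mathcal O(r)$ steps and is of one of two kinds:

- If $\langle x,z\rangle=0$, the move exchanges a 0 and a 1 of $y$. Such an *even* move is possible whenever $y$ is not constant.
- If $\langle x,z\rangle=1$, the move flips two equal entries. Such an *odd* move is always possible, because $h\ge3$.

Every point of the orbit is represented by a pair $(y',\zeta')$ reachable from $(y^0,0)$. All reachable pairs satisfy

$$|y|\equiv|y^0|+2\langle x,\zeta\rangle\pmod4.\tag{C2}$$

Write $\zeta'$ as a sum of at most $2n$ elements of $Z$.

If $Z$ has no odd label, then $|y|$ is invariant. Either the orbit is a single point, or we can make one move for each term of this sum.

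If $Z$ has an odd label $z^*$, we again make one move for each term. When an even move is blocked, we precede and follow it by a move with label $z^*$. We arrive at $(y,\zeta')$ with $|y|\equiv|y'|\pmod 4$, by (C2). Pairs of moves with label $z^*$ then change $|y|$ in steps of four until $|y|=|y'|$.

In both cases, at most $h$ further moves with label 0 turn $y$ into $y'$. The total is $\mathcal O(n)$ moves. ∎

*Proof of Theorem 4.* Split the anticommutation graph of an arbitrary $\mathcal P$ into components $\mathcal P_\lambda$, with Gram ranks $r_\lambda$. The Gram matrix is block diagonal, so $\sum_\lambda r_\lambda\le2n$.

The groups of different components commute, and each fixes the spans of the other components. Every group element is therefore a product $g=\prod_\lambda g_\lambda$, and

$$gx=x+\sum_\lambda(g_\lambda x+x).$$

For a component with at least two vertices, Lemmas 9–11 replace $g_\lambda$ by a word of length $\mathcal O(nr_\lambda)$ with the same action on $x$. The singleton components contribute a sum of mutually commuting generators that anticommute with $x$. At most $2n$ of these have the same sum. The total length is $\mathcal O(n^2)$. ∎

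*Proof of Theorem 5.* The sequence $(p_j)$ repeats after every $c$ layers. Let $\mathcal P$ be its set of values. If $L\ge c\kappa n^2$, every word of length at most $\kappa n^2$ in $\mathcal P$ occurs as a subword. Theorem 4 gives $\ell\le\kappa n^2$, and Lemma 1(a) gives the upper bound.

For the lower bound, take the Jordan–Wigner vectors $\gamma_1,\dots,\gamma_{2n}$ and their sum $\gamma_{2n+1}$. They pairwise anticommute, and their only linear relation is that all of them sum to zero. Let the layer consist of the rotations with generators $\gamma_i+\gamma_{i+1}$, $i\in[2n]$.

The vectors $\gamma_A=\sum_{a\in A}\gamma_a$ are distinct for distinct $n$-element sets $A\subseteq[2n+1]$. The $i$-th transvection acts on $A$ by exchanging $i$ and $i+1$, so it changes $\sum_{a\in A}a$ by at most one. Passing from $A=[n]$ to $A=\{n+2,\dots,2n+1\}$ therefore needs $n(n+1)$ letters. This many suffice, and they occur as a subword when $L\ge n(n+1)$. Lemma 1(b) with $v=\gamma_{[n]}$ finishes the proof. ∎

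## Appendix D: Derivation of the remaining bounds

*Proof of Proposition 6.* The non-Clifford gates cut the circuit into at most $t+1$ segments. Expanding the channel of each segment by Theorem 3 gives the first bound.

For the second, use Eq. (2), and let $\mathcal W_j$ be the span of the observables obtained by varying only $\theta_1,\dots,\theta_j$. Then $\mathcal W_{j-1}\subseteq\mathcal W_j$. If equality holds, gate $j$ can be frozen at zero without changing any later span. For $O\ne0$ there are at most $4^n-1$ strict inclusions, and (I) applies.

For the example, put $K=2^{n-1}$ and number the basis states $0,\dots,2K-1$ in binary. Let $S$ be the cyclic increment. Let $X$ act on the least significant bit, and let $O=Z$ act on the most significant bit. Take $H_j=SXS^\dagger$ for odd $j$ and $H_j=X$ for even $j$. Each $H_j$ moves every basis state to a cyclic neighbour, and exchanges $|K-j\rangle$ with $|K-j+1\rangle$.

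If $|s|<k\le K/2$, the state $U(s)|K-k\rangle$ is supported on $\{1,\dots,K-1\}$, where $O=1$. So $|K-k\rangle$ is an eigenvector of every element of $\mathcal V_{k-1}$. For $\theta=(\frac\pi2,\pi,\dots,\pi)$, however, $U(\theta)|K-k\rangle$ is an equal superposition of $|K-1\rangle$ and $|K\rangle$. This is not an eigenvector of $O$, so $\mathfrak O(\theta)\notin\mathcal V_{k-1}$. ∎

*Proof of Proposition 7.* Let $F(\theta)$ be either $\mathfrak O(\theta)$ or its vector of predictions on the dataset. It takes values in a real space of dimension $\delta=\dim\mathcal V$ or $\delta=d$, respectively. Let $\mathbb K$ be the fraction field of the real trigonometric polynomials in $\theta$.

Order multi-indices by degree and then lexicographically. Call $\beta$ *essential* if $\partial^\beta F$ is not a $\mathbb K$-linear combination of earlier derivatives. There are at most $\delta$ essential indices. Differentiating a relation shows that every index coordinatewise above an inessential one is inessential. Every index coordinatewise below an essential $\beta$ is therefore essential, which gives $2^{|\beta|}\le\delta$. Here $|\beta|$ counts the nonzero entries.

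Every derivative of $F$ is a $\mathbb K$-combination of essential ones. The countably many denominators involved vanish only on a null set. At any other $\theta^{(0)}$, the essential derivatives span all derivatives over $\mathbb R$. By analyticity they span all values of $F$, and (I) gives the upper bounds.

For the lower bound, take $O=Z^{\otimes n}$ and one $Y$ rotation on each qubit. Shifting all $n$ parameters by $\pi/2$ gives an observable orthogonal to every shifted observable in which some parameter is left unchanged. Hence $R^*=n$. ∎
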